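# The Finite Group with the Largest Consistency Bias in Template Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a template is estimated by the Fréchet mean in a quotient space $\mathbb R^N/G$, the consistency bias is equivalent to $\sigma K$ as the noise level $\sigma$ tends to infinity. The constant $K$, introduced by Devilliers, Allassonnière, Trouvé and Pennec, measures how well $G$ aligns pure noise. We ask how large it can be when $G$ is finite. For isotropic noise and all large $N$, we prove that the group of signed permutations is, up to conjugacy, the only finite subgroup of $O(N)$ which maximizes $K$. In particular, a standard Gaussian vector keeps a variance of at least $\frac12(\log\log N+\gamma)+o(1)$ in every finite quotient, where $\gamma$ is Euler's constant, and this is sharp. We also describe the finite groups which come within a factor $2-\eta$ of this minimum. As a corollary, we identify the finite transitive subset of the sphere with the largest mean width.

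## 1 Introduction

### 1.1 General Introduction

A common way to estimate a template from transformed and noisy copies is to register the copies and average them. This amounts to minimizing a variance in a quotient space, and the resulting estimator is biased. Miolane, Holmes and Pennec [MHP] studied the bias for small noise. Devilliers, Allassonnière, Trouvé and Pennec [DATP] showed that it grows linearly for large noise, with a slope $K$ which depends only on the group and on the standardized noise. They observed that $K$ lies between its values for the trivial group and for the group of all rotations. They then turned to finite groups, for which their max-max algorithm stops after finitely many steps. We determine how close a finite group can come to the group of all rotations on this scale.

The closest earlier work concerns the minimal width of orbits. Green [Gr] proved that every orbit of a finite group on the unit sphere lies in a slab of width $O(1/\sqrt{\log N})$, and Sah, Sawhney and Zhao [SSZ] extended this to cylinders. Such a slab contains almost all of the sphere, so these theorems do not control $K$, which is an average over directions. Mulgund [Mu] recently found the largest mean width for $N+1$ points of the sphere. In our problem the number of points is unrestricted and the only constraint is symmetry.

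The optimal orbit is a permutation code in the sense of Berger, Jelinek and Wolf [BJW]. Its variance is related to the Wasserstein distance between a one-dimensional Gaussian sample and its law. The order $\log\log N$ in that problem is given by Bobkov and Ledoux [BL], and the leading constant by Berthet and Fort [BF]. Euler's constant appears in a related integral of Bickel and van Zwet, recalled in [BF]. We need one more term, because two different families of groups agree up to $o(1)$.

### 1.2 How Well Does a Finite Group Align Noise? Some Examples

Let $u$ be uniform on the unit sphere, and consider the score $\mathbb E\max_g\langle v,g\cdot u\rangle$ for the best unit vector $v$. The group of all rotations has score $1$. In the plane, the rotation group of order $n\ge2$ has score $\frac n\pi\sin\frac\pi n$. Thus finite groups come arbitrarily close to $1$, and none of them is the best.

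In high dimension, cyclic translations have score $O(\sqrt{\log N/N})$, and sign changes have a score close to $\sqrt{2/\pi}$. Signed permutations have a score which tends to $1$, since the sorted absolute values of the coordinates of $u$ are nearly deterministic. But $O(N)$ has finite subgroups of arbitrarily large order: one can permute $N/2$ planes and rotate each of them by multiples of a very small angle. We will see that in high dimension all of them lose against signed permutations.

### 1.3 Settings and Notation

Let $G$ be a compact subgroup of $O(N)$. The quotient distance is $d_G(x,y)=\min_{g\in G}\|x-g\cdot y\|$.

*The generative model* is $Y=\Phi\cdot t_0+\sigma\epsilon$. Here $t_0$ is the template, $\Phi$ is a random element of $G$, and $\epsilon$ is independent of $\Phi$ with $\mathbb E\|\epsilon\|^2=1$. We assume that the noise is isotropic, meaning that its law is invariant under $O(N)$.

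*The consistency bias* is $CB=d_G(t_0,m_\star)$, where the Fréchet mean $m_\star$ minimizes $m\mapsto\mathbb E\,d_G(Y,m)^2$. For a non-trivial group, it is proved in [DATP, Section 2.2] that
$$|CB-\sigma K(G)|\le 2\|t_0\|,\qquad K(G)=\max_{\|v\|=1}\mathbb E\max_{g\in G}\langle v,g\cdot\epsilon\rangle. \tag{1}$$

*The residual variance.* The letter $Z$ denotes a standard Gaussian vector in the space on which the group acts. We set
$$V(G)=\min_m\mathbb E\,d_G(Z,m)^2 .$$
For $\|v\|=1$ and $r\ge0$ we have $\mathbb E\,d_G(Z,rv)^2=N-2rw(v)+r^2$, where $w(v)=\mathbb E\max_g\langle v,g\cdot Z\rangle\ge0$. Minimizing in $r$, as in [DATP], gives $V(G)=N-\max_v w(v)^2$. By isotropy,
$$K(G)=\frac{\mathbb E\|\epsilon\|}{\mathbb E\|Z\|}\sqrt{N-V(G)} . \tag{2}$$
So maximizing $K$ is the same as minimizing $V$. The optimal vectors $v$ in (1) are the directions of the Fréchet means of $Z$.

*Groups.* We write $\mathfrak S_p$ and $\mathfrak A_p$ for the symmetric and alternating groups. For $H\subset O(k)$, the group $H\wr\mathfrak S_p$ acts on $(\mathbb R^k)^p$ by permuting the $p$ blocks and applying an arbitrary element of $H$ to each. We put $W_{k,p}=O(k)\wr\mathfrak S_p$. The group of signed permutations is $B_N=W_{1,N}$. Finally, $\Sigma_r$ is the group $\mathfrak S_{r+1}$ acting on $U_r=\{x\in\mathbb R^{r+1}:\sum x_i=0\}$.

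The letters $c,C$ denote positive absolute constants which may change from line to line.

### 1.4 Questions and Contributions

*Questions:*

- How large can $K(G)$ be for a finite group?
- Is there an extremal group?
- What do the nearly extremal groups look like?

*Contribution:* we answer the three questions in all sufficiently large dimensions. As far as we know, the only bound previously available for all finite groups was $K(G)\le\mathbb E\|\epsilon\|$ from [DATP]. It is equivalent to $V(G)\ge\operatorname{Var}\|Z\|$, a quantity which tends to $1/2$. Our proof uses the classification of finite simple groups, as does Green's.

Section 2 states the results. Section 3 computes the variance of the groups which register data by sorting. Section 4 gives lower bounds for groups acting by blocks. Section 5 reduces an arbitrary finite group to these cases.

## 2 Consistency Bias under a Finite Group

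### 2.1 Main Results

**Theorem 2.1.** *There exists $N_0$ such that, for every $N\ge N_0$ and every finite subgroup $G$ of $O(N)$,*
$$V(G)\ge V(B_N),\qquad\text{equivalently}\qquad K(G)\le K(B_N).$$
*Equality holds if and only if $G$ is conjugate to $B_N$ in $O(N)$. Moreover,*
$$V(B_N)=\frac{\log\log N+\gamma}{2}-\frac{\log\log N}{4\log N}+O\Big(\frac1{\log N}\Big).$$

Since $\mathbb E\|Z\|=\sqrt N\,(1-\frac1{4N}+O(N^{-2}))$, the largest slope of the consistency bias for a finite group is
$$K(B_N)=\mathbb E\|\epsilon\|\Big(1-\frac{\log\log N+\gamma-1+o(1)}{4N}\Big). \tag{3}$$

**Theorem 2.2.** *Let $0<\eta<1/2$ and let $N$ be large enough in terms of $\eta$. Suppose that $G\subset O(N)$ is finite and $V(G)\le(1-\eta)\log\log N$. Then:*

1. *$G$ has an irreducible invariant subspace $E$ of codimension at most $\exp((\log N)^{1-\eta})$;*
2. *$E$ is an orthogonal sum of lines, or of planes, which are permuted by $G$;*
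3. *every even permutation of these lines or planes is induced by an element of $G$.*

The mean width of a set $X$ is $2\,\mathbb E\max_{x\in X}\langle x,u\rangle$, with $u$ uniform on the unit sphere. Let $a_i$ be the expectation of the $i$-th largest of $|Z_1|,\dots,|Z_N|$, and let $a=(a_1,\dots,a_N)$.

**Corollary 2.3.** *Let $N\ge N_0$. Among all orbits of finite subgroups of $O(N)$ on the unit sphere, the orbit $B_N\cdot a/\|a\|$ is, up to isometry, the only one with the largest mean width. This mean width is $2-(\log\log N+\gamma-1+o(1))/(2N)$.*

The proof of Theorem 2.1 goes as follows:

- Every additional irreducible summand adds at least a constant to $V$. This reduces the problem to irreducible groups.
- An irreducible group lies in $H\wr\mathfrak S_p$ for a primitive group $H\subset O(k)$.
- If $k\ge3$, then $V$ is at least $(1-o(1))\log\log N$, which is twice the claimed minimum.
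- If $k\le2$, the group lies in $B_N$ or in $W_{2,N/2}$. We separate these two groups by the third term of their expansions.

### 2.2 Variance with Several Templates

For a compact group $H\subset O(k)$ and $q\ge1$, define
$$V_q(H)=\inf_{m_1,\dots,m_q}\mathbb E\min_{j\le q}d_H(Z,m_j)^2 .$$
This is non-increasing in $q$, and $V_1=V$.

**Lemma 2.4.** *The following hold for compact groups.*

- *(a) If $H$ is covered by $b$ cosets $H_0g$, with $g\in O(k)$, then $V_q(H)\ge V_{bq}(H_0)$. In particular $V(H)\ge V(H_0)$ when $H\subset H_0$.*
- *(b) $V(H_1\times H_2)=V(H_1)+V(H_2)$ for the action on the orthogonal sum.*
- *(c) $V(H\wr\mathfrak S_q)\ge qV_q(H)$.*
- *(d) $V(H)\ge c_0$ for an absolute constant $c_0>0$.*
- *(e) $\mathbb E\,d_H(Z,Z')^2\le4V(H)$, where $Z'$ is an independent copy of $Z$.*
- *(f) Let $l\ge1$. If $\mathbb P(d_H(Z,m)\le\delta)\le(\beta\delta^2)^{l/2}$ for all $m$ and $\delta>0$, then $V_q(H)\ge q^{-2/l}/(8\beta)$.*

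*Proof.* For (a), each orbit of $H$ is covered by $b$ orbits of $H_0$. For (b), squared distances add. For (c), we have
$$d_{H\wr\mathfrak S_q}(Z,m)^2=\min_{\pi}\sum_i d_H(Z_i,m_{\pi(i)})^2\ge\sum_i\min_j d_H(Z_i,m_j)^2 .$$
For (d), $V(H)\ge V(O(k))=\operatorname{Var}\|Z\|$, which is positive for every $k$ and tends to $1/2$. Point (e) follows from the triangle inequality through a Fréchet mean. For (f), choose $\delta$ with $q(\beta\delta^2)^{l/2}=1/2$. With probability at least $1/2$, all $q$ distances exceed $\delta$, so $V_q(H)\ge\delta^2/2$. ∎

## 3 Groups Which Register by Sorting

### 3.1 Congruent Sections

We call $W_{1,p}$, $W_{2,p}$ and $\Sigma_r$ the *sorting groups*. For $W_{k,p}$, let $\zeta(x)$ be the decreasing rearrangement of the norms of the blocks of $x$. For $\Sigma_r$, let $\zeta(x)$ be the decreasing rearrangement of $x$. In each case the rearrangement inequality gives
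$$d_H(x,y)=\|\zeta(x)-\zeta(y)\|.$$
These groups therefore have a congruent section in the sense of [DATP].

The image of $\zeta$ is a closed convex cone, so it contains $\mathbb E\zeta(Z)$. Hence the Fréchet mean of $Z$ is the unique orbit with $\zeta(m)=\mathbb E\zeta(Z)$, and $V(H)$ is the trace of the covariance of $\zeta(Z)$. In particular,
$$V(W_{k,p})=\sum_{i=1}^p\operatorname{Var}R_{[i]},$$
where $R_{[1]}\ge\dots\ge R_{[p]}$ is an ordered sample of the norm $R$ of a standard Gaussian vector of $\mathbb R^k$.

We will also use that $\zeta$ is $1$-Lipschitz and that $\zeta(Z)$ has a log-concave density. Indeed, this density is a multiple of a product of $\chi_k$ densities, or of a Gaussian density, restricted to a convex cone.

### 3.2 Asymptotic Behavior of the Variance

**Proposition 3.1.** *For $k\in\{1,2\}$, as $p\to\infty$,*
$$V(W_{k,p})=\frac{\log\log p+\gamma}2-\frac{2-k}{4}\,\frac{\log\log p}{\log p}+O\Big(\frac1{\log p}\Big).$$
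*Moreover $V(\Sigma_r)\ge\log\log r-C$ for $r\ge3$.*

*Proof.* Let $\varphi$ be the standard normal density and $T(x)=\int_x^\infty\varphi$. Mills' ratio
$$\rho(x)=\frac{T(x)}{\varphi(x)}=\int_0^\infty e^{-xy-y^2/2}\,dy$$
is decreasing on $\mathbb R$ and equivalent to $1/x$ at $+\infty$. For $x\ge0$ it satisfies $\rho(x)\le C/(1+x)$ and $|\rho'(x)|\le C/(1+x)^2$.

Define $\psi$ by $\mathbb P(R>\psi(t))=e^{-t}$. If $k=2$, then $\psi(t)=\sqrt{2t}$. If $k=1$, then $2T(\psi(t))=e^{-t}$, so $\psi'=\rho\circ\psi$, $\psi''=(\rho\rho')\circ\psi$, and
$$\psi(t)^2/2=t-\tfrac12\log t+O(1)\qquad(t\to\infty). \tag{4}$$
Put $h(t)=\psi'(t)^2(1-e^{-t})$. In both cases, for all $t>0$,
$$\psi'(t)^2\le \frac Ct,\qquad|\psi''(t)|\le \frac C{t^{3/2}},\qquad|h(t)|+|h'(t)|\le\frac C{1+t}. \tag{5}$$

By Rényi's representation of exponential order statistics, $R_{[i]}$ has the law of $\psi(\xi_i)$, where $\xi_i=\sum_{j=i}^pe_j/j$ and the $e_j$ are independent standard exponential variables. The mean and variance of $\xi_i$ are
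$$\mu_i=\sum_{j=i}^p\frac1j,\qquad s_i^2=\sum_{j=i}^p\frac1{j^2}.$$
We have $s_i\le\mu_i$, $s_i^2\le\min(2,\mu_i)/i$, and $\mathbb E(\xi_i-\mu_i)^4=3s_i^4+6\sum_{j=i}^p j^{-4}\le9s_i^4$.

*Step 1: linearization.* By (5), the Taylor remainder of $\psi$ is bounded in absolute value by a constant times that of $\sqrt t$. So for $t\ge0$ and $\mu>0$,
$$|\psi(t)-\psi(\mu)-\psi'(\mu)(t-\mu)|\le C\frac{(\sqrt t-\sqrt\mu)^2}{\sqrt\mu}\le C\frac{(t-\mu)^2}{\mu^{3/2}} .$$
The standard deviation of $R_{[i]}$ therefore differs from $\psi'(\mu_i)s_i$ by at most $Cs_i^2\mu_i^{-3/2}$. Both quantities are at most $Cs_i\mu_i^{-1/2}$, so
$$|\operatorname{Var}R_{[i]}-\psi'(\mu_i)^2s_i^2|\le Cs_i^3/\mu_i^2 .$$
We sum these errors over three ranges.

- For $i\le\sqrt p$ we have $\mu_i\ge\frac12\log p$, and the sum is $O((\log p)^{-2})$.
- For $\sqrt p<i\le p/2$ we have $\mu_i\ge\log2$, and the sum is $O(p^{-1/4})$.
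- For $i>p/2$ we have $s_i^3/\mu_i^2\le i^{-3/2}\mu_i^{-1/2}$ and $\mu_i\ge(p-i+1)/p$, and the sum is $O(p^{-1/2})$.

*Step 2: from the sum to an integral.* Put $\tau_i=1-i/(p+1)$, so that $\tau_i\le\min(1,\mu_i)$. For $j\ge i$,
$$\frac1{j(j+1)}\le\frac1{j^2}\le\frac{1+1/i}{j(j+1)},\qquad \frac{j-1}j\le e^{-1/j}\le\frac j{j+1}.$$
Summing the first inequalities and multiplying the second ones shows that $is_i^2$ and $1-e^{-\mu_i}$ both lie in $[\tau_i,(1+1/i)\tau_i]$. Also $\mu_i-\mu_{i+1}=1/i$, with $\mu_{p+1}=0$. By (5),
$$\Big|\psi'(\mu_i)^2s_i^2-\frac{h(\mu_i)}i\Big|+\Big|\frac{h(\mu_i)}i-\int_{\mu_{i+1}}^{\mu_i}h\Big|\le\frac C{i^2(1+\mu_i)} .$$
Splitting again at $\sqrt p$, the sum of the right-hand sides is $O(1/\log p)$. Since $\mu_1=\log p+O(1)$, we obtain
$$V(W_{k,p})=\int_0^{\log p}h(t)\,dt+O\Big(\frac1{\log p}\Big). \tag{6}$$

*Step 3: the integral.* We use the classical expansion $\int_\delta^\infty e^{-y}\,dy/y=-\log\delta-\gamma+o(1)$ as $\delta\to0$. For $k=2$ we have $h(t)=(1-e^{-t})/(2t)$, so the integral in (6) is $\frac12(\log\log p+\gamma)+O(1/p)$.

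For $k=1$, put $X=\psi(\log p)$. The substitution $x=\psi(t)$ turns the integral into $\int_0^X\rho\,(1-2T)$. First,
$$\int_0^X\rho=\int_0^\infty\frac{e^{-y^2/2}-e^{-Xy}}y\,dy+\int_0^\infty e^{-Xy}\,\frac{1-e^{-y^2/2}}y\,dy=\log X+\frac{\gamma+\log2}2+O(X^{-2}).$$
Next, polar coordinates give $T(x)^2=\frac1\pi\int_0^{\pi/4}e^{-x^2/(2\sin^2\alpha)}\,d\alpha$ for $x\ge0$. Therefore
$$2\int_0^\infty\rho\, T=\frac{2\sqrt{2\pi}}\pi\int_0^{\pi/4}\!\!\int_0^\infty e^{-x^2\cot^2(\alpha)/2}\,dx\,d\alpha=2\int_0^{\pi/4}\tan\alpha\,d\alpha=\log2 .$$
The part of this integral beyond $X$ is $O(X^{-2})$. So the integral in (6) equals $\frac12(\log(X^2/2)+\gamma)+O(X^{-2})$, and (4) gives the stated expansion.

*Step 4: the group $\Sigma_r$.* Take $p=r+1$ and $k=1$. The group $\mathfrak S_p$ acts on $\mathbb R^p=U_r\oplus\mathbb R$ and fixes the last summand. The argument of Section 3.1 and Lemma 2.4(b) give $V(\Sigma_r)+1=\sum_i\operatorname{Var}Z_{[i]}$, where the $Z_{[i]}$ are the ordered coordinates of $Z$.

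Define $\omega$ by $2T(\omega(x))=T(x)$. This increasing map sends the normal law to the law of $R$. Since $\omega(x)>x$, we have $\omega'(x)=\rho(\omega(x))/\rho(x)\le1$. Hence $\operatorname{Var}Z_{[i]}\ge\operatorname{Var}R_{[i]}$. For $i>p/2$ we have $\operatorname{Var}R_{[i]}\le Cs_i^2\le C/p$, because $\psi$ is Lipschitz when $k=1$. By the symmetry of the normal law,
$$\sum_i\operatorname{Var}Z_{[i]}\ge2\sum_{i\le p/2}\operatorname{Var}R_{[i]}\ge2V(B_p)-C .\qquad∎$$

## 4 Lower Bounds for Groups Acting by Blocks

By Lemma 2.4(c), we need lower bounds on $V_q(H)$ which are uniform in $q$ and in the dimension of the blocks.

### 4.1 A Volume Bound

A *circle of scalars* is a group $\{\cos\alpha\,I+\sin\alpha\,J:\alpha\in\mathbb R\}$, where $J$ is orthogonal and $J^2=-I$.

**Lemma 4.1.** *Let $H_0$ be the trivial group on $\mathbb R^l$, a circle of scalars on $\mathbb R^{l+1}$, or the group $O(k)^l$ on $(\mathbb R^k)^l$ with $k\in\{1,2\}$. If $l\ge3$ and $H$ is covered by $b$ cosets $H_0g$, then for all $q\ge1$,*
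$$V(H\wr\mathfrak S_q)\ge c\,l\,b^{-2/l}q^{1/3}.$$

*Proof.* Fix $m$. In each case, $d_{H_0}(Z,m)$ is the distance from a fixed point of $\mathbb R^l$ to a random vector of density at most $1$. In the first case this vector is $Z$. In the third it is the vector of the norms of the blocks. In the second, the orbit of $m$ is a centered circle in a plane, and the vector is $(\|Z^\parallel\|,Z^\perp)$, where $Z^\parallel$ and $Z^\perp$ are the projections on this plane and on its orthogonal complement.

A ball of radius $\delta$ in $\mathbb R^l$ has volume at most $(2\pi e\delta^2/l)^{l/2}$. Points (c), (a) and (f) of Lemma 2.4 then give $V(H\wr\mathfrak S_q)\ge c\,q\,l\,(bq)^{-2/l}$. ∎

### 4.2 Blocks Which Are Registered by Sorting

The volume bound is too weak when $H$ contains a large symmetric group. We replace it by two arguments, one for small $q$ and one for large $q$. Recall that a $1$-Lipschitz function $D$ of $Z$ satisfies $\operatorname{Var}D\le1$ and $\mathbb Ee^{\lambda(D-\mathbb ED)}\le e^{\lambda^2/2}$ for all real $\lambda$ [BLM, Theorems 3.20 and 5.5].

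**Lemma 4.2.** *For every compact group $H$, $\ \sqrt{V_q(H)}\ge\sqrt{V(H)}-1-\sqrt{2\log q}$.*

*Proof.* Let $D_j=d_H(Z,m_j)$. Since $V(H)\le(\mathbb ED_j)^2+1$, we have $\mathbb ED_j\ge\sqrt{V(H)}-1$. The exponential bound gives $\mathbb E\max_j(\mathbb ED_j-D_j)\le\sqrt{2\log q}$. So $\mathbb E\min_jD_j$ is at least the stated quantity, and Jensen's inequality concludes. ∎

**Lemma 4.3.** *For each $\eta>0$ there is $v_0$ with the following property. If $H$ is a sorting group and $v=V(H)\ge v_0$, then for all $q\ge1$,*
$$qV_{2q}(H)\ge(1-\eta)\min(q,2)\,v+\log q .$$

*Proof.* Let $\Lambda$ be the covariance of $X=\zeta(Z)$. Then $\operatorname{tr}\Lambda=v$, and $\Lambda\preceq I$ because $\zeta$ is $1$-Lipschitz. Let $\Gamma$ be a matrix with three rows and independent standard normal entries, independent of $Z$. For the Frobenius norm,
$$\mathbb E\|\Gamma\Lambda\Gamma^{\mathsf T}-vI_3\|_F^2=12\operatorname{tr}\Lambda^2\le12v .$$
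If $v\ge192$, the event $\mathcal E=\{\Gamma\Lambda\Gamma^{\mathsf T}\succeq\frac v2I_3\}$ thus has probability at least $3/4$.

Linear images of log-concave laws are log-concave, and log-concave densities on $\mathbb R^3$ with identity covariance are bounded by an absolute constant [LV, Section 5]. So for every fixed $\Gamma\in\mathcal E$, the density of $\Gamma X$ is at most $Cv^{-3/2}$. On the other hand, if $\|x\|\le\delta$, then $\mathbb P(\|\Gamma x\|>4\delta)\le3/16$ by Markov's inequality. Conditioning first on $X$ and then on $\Gamma$, we get for every $y$
$$\tfrac12\,\mathbb P(\|X-y\|\le\delta)\le\mathbb P\big(\mathcal E,\ \|\Gamma(X-y)\|\le4\delta\big)\le C(\delta^2/v)^{3/2}.$$

Lemma 2.4(f) now gives $qV_{2q}(H)\ge c\,v\,q^{1/3}$. This is at least $2v+\log q$ when $q\ge q_0$, for an absolute constant $q_0$. When $q<q_0$ and $v$ is large, Lemma 4.2 gives
$$qV_{2q}(H)\ge q(\sqrt v-C)^2\ge(1-\eta)qv+\log q_0.\qquad∎$$

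### 4.3 Two Cases Which Lead to Planar Matching

Let $(X_i)$ and $(X_i')$ be two independent samples of size $p$ from the same law in the plane, and let
$$M_p=\mathbb E\min_{\pi\in\mathfrak S_p}\sum_i\|X_i-X'_{\pi(i)}\|^2 .$$
For large $p$, we have $M_p\ge c\log p$ for the uniform law on the unit square. This follows from the theorem of Ajtai, Komlós and Tusnády [AKT] and the Cauchy–Schwarz inequality. For the standard Gaussian law, Talagrand [Ta] proved that $M_p\ge c(\log p)^2$.

**Lemma 4.4.** *(a) Let $H=\Sigma_r\otimes O(2)$ act on $U_r\otimes\mathbb R^2$. If $r$ is large and $q\le r$, then $V_q(H)\ge c(\log r)^2$.*

*(b) If $k\in\{1,2\}$ and $q$ is large, then $V(W_{k,2}\wr\mathfrak S_q)\ge c\log q$.*

*Proof.* (a) Let $H_0=\Sigma_r\otimes\{I\}$. Since $(\mathbb R^2)^{r+1}=(U_r\otimes\mathbb R^2)\oplus\mathbb R^2$, Talagrand's theorem and Lemma 2.4(b),(e) give $V(H_0)+2\ge c(\log r)^2$.

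Let $H_1=\Sigma_r\otimes\Delta$, where $\Delta$ is the dihedral group of order $2r$. Each element of $O(2)$ is within $\pi/r$ of $\Delta$ in operator norm. Thus $d_{H_1}(Z,m)\le d_H(Z,m)+\pi\|Z\|/r$ for every $m$. As $\mathbb E\|Z\|^2=2r$, Lemmas 2.4(a) and 4.2 give
$$\sqrt{V_q(H)}\ge\sqrt{V_q(H_1)}-1\ge\sqrt{V_{2rq}(H_0)}-1\ge c\log r-C\sqrt{\log r}.$$

(b) For $(x_1,x_2)\in(\mathbb R^k)^2$, put $u_i=\mathbb P(R\le\|x_i\|)$, and consider the map
$$(x_1,x_2)\mapsto\big(2\operatorname{dist}(u_1+u_2,\mathbb Z),\ 2\operatorname{dist}(u_1-u_2,\mathbb Z)\big).$$
It is $C$-Lipschitz and invariant under $W_{k,2}$. It sends the Gaussian law to the uniform law on the unit square, because $(u_1,u_2)\mapsto(u_1+u_2,u_1-u_2)$ preserves the Haar measure of the torus. Applying it to each of the $q$ blocks gives $\mathbb E\,d_{W_{k,2}\wr\mathfrak S_q}(Z,Z')^2\ge c\log q$. We conclude by Lemma 2.4(e). ∎

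## 5 Arbitrary Finite Groups

### 5.1 Primitive Groups

A finite group $H\subset O(k)$ is *primitive* if it does not permute the summands of any orthogonal decomposition of $\mathbb R^k$ into two or more non-zero subspaces.

The next proposition adapts to real spaces the analysis of complex primitive groups by Collins [Co] and Green [Gr, Proposition 4.2]. The method is theirs. We give the proof because a real primitive group need not be primitive over $\mathbb C$. We use two known facts.

- **(F1)** If a non-abelian finite simple group $S$ is not alternating and has a non-trivial complex projective representation of degree $d$, then $\log|S|\le C(\log d)^2$. This follows from the classification and the bounds of Landazuri and Seitz [LS].
- **(F2)** Let $r$ be large and let $Q$ be a quasisimple group with simple quotient $\mathfrak A_{r+1}$. Its only non-trivial irreducible complex representation of degree at most $r^{3/2}$ is $U_r\otimes\mathbb C$. Indeed, the other non-trivial irreducible representations of $\mathfrak A_{r+1}$ have degree at least $(r+1)(r-2)/2$, and the faithful ones of its double cover have degree at least exponential in $r$ [Gr, Appendix], [KL, Section 5.3].

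**Proposition 5.1.** *Let $H\subset O(k)$ be finite and primitive, with $k\ge3$. There is a group $H_0$, trivial or a circle of scalars, such that one of the following holds with $b=|H:H\cap H_0|$:*

- *(i) $b\le C^kk^{k/3}$;*
- *(ii) $k=2r$, $\ b\le C^kk^{k/2}$, and $H$ is conjugate to a subgroup of $\Sigma_r\otimes O(2)$;*
- *(iii) $H$ is conjugate to a subgroup of $\Sigma_k\cdot\{\pm I\}$.*

*Proof.* The isotypic components of a normal subgroup are orthogonal and are permuted by $H$, so there is only one. Hence each real irreducible constituent of a normal subgroup is faithful. The same is true of the complex constituents, since conjugate representations have the same kernel.

*Step 1: scalars.* Let $\mathcal Z$ be maximal among the abelian normal subgroups of $H$. As its action is isotypic, there are two possibilities. Either $\mathcal Z\subset\{\pm I\}$, and we take $H_0$ trivial. Or $\mathcal Z$ spans an algebra $\mathbb RI+\mathbb RJ\cong\mathbb C$ and lies in the corresponding circle of scalars, which we take as $H_0$. In both cases $\mathcal Z$ is cyclic.

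Conjugation by $H$ acts on the real algebra spanned by $\mathcal Z$, so the centralizer $L$ of $\mathcal Z$ in $H$ has index at most $2$. Thus $b\le4|L:\mathcal Z|$. By maximality, every abelian characteristic subgroup of $L$ lies in $\mathcal Z$.

*Step 2: the order of $L/\mathcal Z$.* Let $P$ be the Fitting subgroup of $L$. Let $Q_1,\dots,Q_t$ be the components of $L$, that is, its subnormal quasisimple subgroups, and let $S_i$ be the simple quotient of $Q_i$. The groups $P,Q_1,\dots,Q_t$ commute pairwise, and their product $L^*$ contains its own centralizer in $L$ [As, Section 31].

By Step 1, the centers of $P$ and of $L^*$ are both equal to $\mathcal Z$. Moreover $P$ has nilpotency class at most $2$. Otherwise the second to last non-trivial term of its lower central series would be abelian, characteristic and not central.

The normal subgroup $L^*$ has a faithful irreducible complex representation of degree at most $k$. This is a tensor product of faithful irreducible representations of $P,Q_1,\dots,Q_t$. Their degrees satisfy
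$$f\,d_1\cdots d_t\le k,\qquad d_i\ge2 . \tag{7}$$
In particular $t\le\log_2k$. Every $x\in P\setminus\mathcal Z$ is conjugate in $P$ to $xz$ for some $z\in\mathcal Z\setminus\{I\}$, so the character of degree $f$ vanishes at $x$. It follows that $|P:\mathcal Z|=f^2\le k^2$.

A group of order $n$ has at most $n^{\log_2n}$ automorphisms. The automorphisms of $P$ which are trivial on $\mathcal Z$ and on $P/\mathcal Z$ correspond to homomorphisms $P/\mathcal Z\to\mathcal Z$, and there are at most $f^2$ of these. So at most $e^{C(\log k)^2}$ automorphisms of $P$ fix $\mathcal Z$ pointwise. The group $L/\mathcal Z$ acts faithfully on $L^*$ and permutes the $Q_i$. Also $\operatorname{Aut}Q_i$ embeds in $\operatorname{Aut}S_i$, since $Q_i$ is perfect. Absorbing a factor $t!$, we get
$$b\le e^{C(\log k)^2}\prod_{i=1}^t|\operatorname{Aut}S_i| . \tag{8}$$

*Step 3: large alternating components.* If $k$ is bounded, then (F1), (F2) and (8) show that $b$ is bounded, so (i) holds. Assume that $k$ is large. Call a component *large* if its simple quotient is $\mathfrak A_{r+1}$ with $r>k^{2/3}$.

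By (F1), a non-alternating $S_i$ has $\log|\operatorname{Aut}S_i|\le C(\log k)^4$. We also have $|\operatorname{Aut}\mathfrak A_{r+1}|\le2(r+1)!$. So the product of all factors in (8) which do not come from large components is at most $\exp(Ck^{2/3}(\log k)^2)\le e^k$. If there is no large component, (i) holds.

Let $Q$ be a large component. By (F2), $Q\cong\mathfrak A_{r+1}$ and its representation is $U_r\otimes\mathbb C$. By (7) it is the only large component, so it is normal in $H$. Its action is then isotypic, which gives an isometric identification $\mathbb R^k=U_r\otimes\mathbb R^s$ with $k=rs$.

Each $g\in H$ acts on $Q$ as conjugation by some $\pi\in\mathfrak S_{r+1}$. Then $(\pi^{-1}\otimes I)g$ commutes with $Q$, so it lies in $I\otimes O(s)$ by Schur's lemma. Hence $H\subset\Sigma_r\otimes O(s)$, and
$$b\le2e^k(r+1)!\le C^kk^{k/s}.$$
The cases $s\ge3$, $s=2$ and $s=1$ give (i), (ii) and (iii) respectively. ∎

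### 5.2 Irreducible Groups

**Proposition 5.2.** *Let $0<\eta<1$ and let $n$ be large enough in terms of $\eta$. Let $G\subset O(n)$ be finite and irreducible, with $V(G)\le(1-\eta)\log\log n$. Then $G$ is conjugate to a subgroup of $W_{k,p}$, with $k\in\{1,2\}$ and $kp=n$, whose image in $\mathfrak S_p$ contains $\mathfrak A_p$.*

*Proof.* Choose an orthogonal decomposition of $\mathbb R^n$ permuted by $G$, with the largest possible number $p$ of non-zero summands. By irreducibility, $G$ permutes them transitively, so they have a common dimension $k$. The stabilizer of the first summand induces on it a group $H$. This group is primitive, since a decomposition permuted by $H$ could be transported to the other summands and would increase $p$. Identifying the summands through elements of $G$, we get $G\subset H\wr\mathfrak S_p$.

Fix $k_0$ large in terms of $\eta$, and then take $n$ large in terms of $k_0$. We write $c_\eta$ for positive constants depending on $\eta$. We will use
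$$\log\log(xy)\le\log\log x+\log y\qquad(x\ge3,\ y\ge1). \tag{9}$$

*Step 1: $k\le2$.* Suppose that $k\ge3$ and apply Proposition 5.1. Lemma 4.1 applies with $l=k$ if $H_0$ is trivial. If $H_0$ is a circle, then $k$ is even and it applies with $l=k-1\ge3$.

- Suppose that $k\le k_0$ or that (i) holds. Then $b^{2/l}\le k^{2/3}/c_\eta$, and Lemma 4.1 gives $V(G)\ge c_\eta n^{1/3}$.
- Suppose that $k>k_0$ and (ii) holds. Then $b^{2/l}\le Ck$. If $p>r$, Lemma 4.1 gives $V(G)\ge cp^{1/3}\ge cn^{1/6}$. If $p\le r$, then $n\le2r^2$, and Lemmas 2.4(c) and 4.4(a) give $V(G)\ge c(\log n)^2$.
- Suppose that $k>k_0$ and (iii) holds. By Lemmas 2.4 and 4.3, Proposition 3.1 and (9),
$$V(G)\ge pV_{2p}(\Sigma_k)\ge(1-\tfrac\eta2)(\log\log k-C)+\log p>(1-\eta)\log\log n .$$

Each case contradicts the hypothesis. So $k\le2$ and $G\subset W_{k,p}$.

*Step 2: the image $\Pi$ of $G$ in $\mathfrak S_p$ is a primitive permutation group.* Otherwise, after renumbering the blocks, $G\subset W_{k,l}\wr\mathfrak S_q$ with $lq=p$ and $l,q\ge2$.

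- If $l=2$, Lemma 4.4(b) gives $V(G)\ge c\log n$.
- If $3\le l\le k_0$, Lemma 4.1 with $H_0=O(k)^l$ and $b=l!$ gives $V(G)\ge c_\eta n^{1/3}$.
- If $l>k_0$, we apply Lemma 4.3 with $\min(q,2)=2$. Since $n\le2lq$, Proposition 3.1 and (9) give
$$V(G)\ge qV_{2q}(W_{k,l})\ge(1-\tfrac\eta2)(\log\log l-C)+\log q>(1-\eta)\log\log n .$$

Again each case is impossible.

*Step 3: $\Pi$ contains $\mathfrak A_p$.* Praeger and Saxl [PS] proved that a primitive subgroup of $\mathfrak S_p$ which does not contain $\mathfrak A_p$ has order at most $4^p$. For such a $\Pi$, Lemma 4.1 with $H=G$, $H_0=O(k)^p$, $b=4^p$ and $q=1$ would give $V(G)\ge cp$. ∎

Take $\eta=1/4$ in Proposition 5.2. An irreducible finite group $G\subset O(n)$, with $n$ large, either has $V(G)>\frac34\log\log n$ or is conjugate into $W_{1,n}$ or $W_{2,n/2}$. By Proposition 3.1, uniformly over these groups,
$$V(G)\ge\tfrac12(\log\log n+\gamma)-o(1)\qquad(n\to\infty). \tag{10}$$

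### 5.3 Proofs of the Main Results

Let $G\subset O(N)$ be finite with $V(G)\le\log\log N$. Write $\mathbb R^N$ as an orthogonal sum of $t$ irreducible subspaces of dimensions $n_1\ge\dots\ge n_t$, and let $G_j$ be the group induced on the $j$-th one. By Lemma 2.4,
$$V(G)\ge\sum_{j=1}^tV(G_j)\ge c_0t . \tag{11}$$
Thus $t\le C\log\log N$. Since $n_1\ge N/t$, we get
$$\log\log n_1=\log\log N+o(1). \tag{12}$$

*Proof of Theorem 2.1.* The expansion of $V(B_N)$ is in Proposition 3.1. Suppose that $V(G)\le V(B_N)$ with $N$ large. We show that $G$ is conjugate to $B_N$.

If $t\ge2$, then (10), (11) and (12) give $V(G)\ge V(B_N)+c_0-o(1)$, a contradiction. So $G$ is irreducible. By Proposition 5.2, it is conjugate into $B_N$ or, for even $N$, into $W_{2,N/2}$. The second case is impossible, because Proposition 3.1 gives
$$V(W_{2,N/2})-V(B_N)=\frac{\log\log N}{4\log N}+O\Big(\frac1{\log N}\Big)>0. \tag{13}$$

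We may thus assume that $G\subset B_N$. Let $m$ be a Fréchet mean of $Z$ for $G$. Then
$$V(B_N)\le\mathbb E\,d_{B_N}(Z,m)^2\le\mathbb E\,d_G(Z,m)^2\le V(B_N).$$
Equality in the first inequality gives $\zeta(m)=a$. As $a_1>\dots>a_N>0$, the stabilizer of $m$ in $B_N$ is trivial. Equality in the second shows that the continuous functions $d_G(\cdot,m)$ and $d_{B_N}(\cdot,m)$ coincide. Their zero sets $G\cdot m$ and $B_N\cdot m$ are therefore equal, and $G=B_N$. ∎

*Proof of Theorem 2.2.* Let $E$ be the first summand. By (11) and (12), $V(G_1)\le(1-\eta/2)\log\log n_1$, so Proposition 5.2 gives points 2 and 3. If $t\ge2$ and $n_2\ge3$, then (10) and (11) give
$$\tfrac12\log\log N+\tfrac12\log\log n_2-C\le(1-\eta)\log\log N .$$
So $\log n_2\le C(\log N)^{1-2\eta}$, and this also holds if $n_2\le2$. The codimension of $E$ is at most $tn_2$, which is less than $\exp((\log N)^{1-\eta})$ for large $N$. ∎

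*Proof of Corollary 2.3.* Take $\epsilon$ uniform on the unit sphere. The mean width of $G\cdot v$ is at most $2K(G)\le2K(B_N)$. Equality holds exactly when $G$ is conjugate to $B_N$ and $v$ is the direction of a Fréchet mean of $Z$. By Section 3.1, these Fréchet means form the orbit of $a$. The value is given by (3). ∎

### 5.4 Remarks about the Theorems and Their Proofs

Theorem 2.1 is false for $N=2$, by the example of Section 1.2. So some restriction on the dimension is needed. We have not computed $N_0$.

The planes cannot be left out of Theorem 2.2. Let $N$ be even and let $\Delta$ be a dihedral group whose order tends to infinity. The approximation used in Lemma 4.4(a) shows that $V(\Delta\wr\mathfrak S_{N/2})$ tends to $V(W_{2,N/2})$. These groups are irreducible, and eventually too large to be conjugate into $B_N$. By (13), they miss the minimum only by a term of order $\log\log N/\log N$. This term comes from the logarithm in (4), that is, from the fact that the half-normal law has a slightly lighter tail than the Rayleigh law.

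The threshold $\log\log N$ in Theorem 2.2 is sharp to first order. The group $B_{\lfloor N/2\rfloor}\times B_{\lceil N/2\rceil}$ has variance $\log\log N+\gamma+o(1)$, and its irreducible subspaces have dimension about $N/2$.

## 6 Conclusions and Discussion

In high dimension and for large isotropic noise, registration by signed permutations produces a larger bias than registration by any other finite group of linear isometries. Among the $N$ units of variance of a standard Gaussian noise, all rotations together leave about $1/2$, while a finite group leaves at least $\frac12\log\log N$. A finite group which comes close to this value must rearrange lines or planes in almost all of the space.

Two questions remain open. The first is to find the extremal groups in small dimensions, where exceptional reflection groups are natural candidates. The second concerns compact groups of positive dimension. The groups $W_{k,N/k}$ interpolate between $B_N$ and $O(N)$, and one may ask whether they give, to first order, the smallest variance among groups of at most a given dimension.
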